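# Finite-Time Capacity: When Is Exceed-Shannon Possible, and by How Much?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhang, Wan and Dai proved that an exponentially correlated Gaussian signal of small power, observed in white noise for a finite time $T$, carries more information per second than Shannon's formula predicts. They asked for a proof covering general autocorrelations. In this paper we answer their question for stationary Gaussian signals and noises with spectral densities, the noise density being positive. We first give a necessary and sufficient condition on the noise for every signal of finite positive Shannon rate to exceed that rate at a given $T$. For smooth noise spectra of polynomial growth or decay, we then find the limit of the excess information, with no smoothness assumption on the signal. The general inequality turns out to be false. It holds for all-pole noise, but for every $T$ it fails for some signal once finite-power interference is added to white noise. For the noise spectrum $(\alpha^2+\omega^2)^{-\nu}$, $\nu\ge0$, it holds for all signals and windows exactly when $\nu$ is an integer. Finally, we optimize over stationary Gaussian inputs of bandwidth $W$ in white noise. At a fixed signal-to-noise ratio $\rho$, the maximum information is $WT\log(1+\rho)+\frac{\log^2(1+\rho)}{4\pi^2}\log(WT)+O(1)$ as $WT\to\infty$.

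**Index Terms.** Finite-time capacity, Exceed-Shannon, colored noise, Christoffel function, group delay.

## I. Introduction

Shannon's formula [1] describes a Gaussian channel observed for an infinitely long time. Zhu, Zhang, Wan and Dai [2] compared its value $C_{\rm sh}$ with the rate $C(T)=I(T)/T$, where $I(T)$ is the mutual information in the window $[0,T]$. Their main theorem states that $C(T)>C_{\rm sh}$ if the noise is white, the signal autocorrelation is $Pe^{-\alpha|t|}$, and $P$ is small enough. They named this the Exceed-Shannon phenomenon and observed it numerically in one colored noise. Both [2] and its later version [3] ask for a proof that does not depend on the autocorrelations.

For a fixed signal in white noise, much more follows from known results, and we do not claim that case as new. The inequality $C(T)\ge C_{\rm sh}$ is an instance of Berezin's trace inequality [4]. The limit of $I(T)-TC_{\rm sh}$ is given by the Kac–Akhiezer formula [5], [6], which Bufetov [7] established with an exact remainder under $H^{1/2}$ regularity. The flat band-limited spectrum is covered by Basor and Widom [8], [9].

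For colored noise, the limit of $C(T)$ was studied by Pinsker [10] and Solev [11]; see also the discussion in [12]. Stratonovich [13] proposed an asymptotic method for the terms due to the ends of a long window. In discrete time, Duits and Kozhan [14] obtained second-order asymptotics for ratios of Toeplitz determinants. We know of no earlier result that decides for which noises the inequality holds at a given $T$, or that determines the excess when the input spectrum is optimized for the window.

This paper treats both problems. Its contributions are the following.

- For every positive noise density and every $T$, we determine the infimum of $C(T)/C_{\rm sh}$ over all signals with $0<C_{\rm sh}<\infty$. This gives an exact criterion for the phenomenon (Theorem 1).
- For regular noise, as defined in Section III, we compute the limit of $I(T)-TC_{\rm sh}$ for each such signal. Every signal eventually exceeds Shannon if and only if the group delay of the noise is nonnegative (Theorem 2).
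- We prove the inequality for all these signals and all windows in all-pole noise. We disprove it at every $T$ for white noise plus finite-power interference, and at small $T$ for noise with a tail $|f|^{-2\nu}$ of noninteger order $\nu>0$ (Theorem 3).
- In white noise, we show that the best stationary band-limited input consists of finitely many tones, and that its advantage over the flat spectrum is bounded by a function of the signal-to-noise ratio alone. This determines the second term of the optimized capacity (Theorem 4).

*Organization:* Section II gives the criterion and Section III the formula for the excess. Section IV applies the criterion and optimizes the input. Section V concludes, and the proofs are in the appendices.

*Notations:* Logarithms are natural and $\omega=2\pi f$. Integrals without limits run over $\mathbb R$, and spectra are integrated with respect to $f$. We write $\mathcal Fu(f)=\int u(t)e^{2\pi{\rm i}ft}{\rm d}t$, $\hat g=\mathcal F^{-1}g$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The identity operator is $\mathbf I$, the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\mathbb 1_E$ is the indicator of $E$.

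## II. A Sharp Bound on the Finite-Time Capacity

Subsection II-A defines $I(T)$ in a form that covers white and colored noise together. Subsection II-B compares it with the Shannon rate.

### A. The Expressions for Finite-Time Capacity

A *spectrum* is an even measurable function $S\ge0$ such that $\int S(f)(1+f^2)^{-M}{\rm d}f<\infty$ for some $M$. Let $Y=X+N$, where $X$ and $N$ are independent, zero-mean, stationary Gaussian processes, possibly generalized. Their spectra are $S_X$ and $S_N$, with $S_N>0$ almost everywhere (a.e.). Put
$$
S_Y=S_X+S_N,\qquad g=\log\frac{S_Y}{S_N},\qquad C_{\rm sh}=\frac12\int g .
$$
A signal is *admissible* if $0<C_{\rm sh}<\infty$.

The receiver measures averages of $Y$ against test functions supported in the window. Let $\mathcal P(t_0,t_1)=\mathcal F\,C_c^\infty(t_0,t_1)$, $\mathcal P_T=\mathcal P(0,T)$ and $\|F\|_S^2=\int|F|^2S$. For a finite-dimensional $V\subset\mathcal P_T$, let $\mathbf G_S(V)$ be the Gram matrix of a fixed basis of $V$ in this norm. Then
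$$
I(T)=\frac12\sup_V\log\frac{\det\mathbf G_{S_Y}(V)}{\det\mathbf G_{S_N}(V)},\qquad C(T)=\frac{I(T)}T. \tag{1}
$$
For finite-power processes this is the dense-sampling definition of [2], because samples and averages have the same closed span. For white noise of spectrum $n_0/2$ and a finite-power signal, it is the Mercer series $\frac12\sum_k\log(1+2\lambda_k/n_0)$ of [2].

### B. The Exceed-Shannon Criterion

For a spectrum $S$ that is positive a.e., define
$$
D_T^S(f)=S(f)\sup_{0\ne F\in\mathcal P_T}\frac{|F(f)|^2}{\|F\|_S^2}. \tag{2}
$$
The supremum, which may be infinite, is the reciprocal of a Christoffel function; see [15] and its references. One may read $D_T^S$ as the number of degrees of freedom per hertz seen through the window. For white noise it equals $T$, by the Cauchy–Schwarz inequality. We write $D_T^N$ and $D_T^Y$ when $S=S_N$ and $S=S_Y$.

We say that the noise has the *Exceed-Shannon property at $T$* if $C(T)>C_{\rm sh}$ for every admissible signal. Let $r(T)$ be the infimum of $C(T)/C_{\rm sh}$ over admissible signals.

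**Theorem 1 (Exact criterion).** *Let $S_N>0$ a.e. and $T>0$. Every admissible signal satisfies*
$$
\frac12\int D_T^N\,g\;\le\; I(T)\;\le\;\frac12\int D_T^Y\,g, \tag{3}
$$
*and the first inequality is strict if $I(T)<\infty$. Moreover,*
$$
r(T)=\frac1T\operatorname*{ess\,inf}_f D_T^N(f). \tag{4}
$$
*The noise has the Exceed-Shannon property at $T$ if and only if $D_T^N\ge T$ a.e. Otherwise, some band-limited signal of finite power has $C(T)<C_{\rm sh}$.*

*Proof:* See Appendix A.

The question is thus reduced to one function that depends only on the noise and the window. The next two sections study this function.

## III. A Closed-Form Formula for the Excess

Subsection III-A expresses $D_T^S$ through a group delay. Subsection III-B derives the limit of the excess information.

### A. The Group Delay

Call $S$ *regular* if $\ell=\log S$ satisfies $|\ell(f)|\le c\log(2+|f|)$ for some $c$, and its weak derivatives $\ell'$ and $\ell''$ belong to $L^2(\mathbb R)$. Examples are the rational spectra without real zeros or poles, and the Matérn spectra $(\alpha^2+\omega^2)^{-\nu}$ with $\alpha>0$.

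Let $h=\sqrt S\,e^{{\rm i}\varphi}$ be the minimum-phase factor of $S$, that is, the outer function in the upper half-plane with $|h|^2=S$. Its group delay is
$$
\tau_S(f)=\frac{\varphi'(f)}{2\pi}=\frac1{4\pi^2}\,{\rm p.v.}\!\int\frac{\ell'(s)}{f-s}\,{\rm d}s. \tag{5}
$$
This function is even. Since $\tau_S$ and $\tau_S'$ are in $L^2$, it is also bounded and continuous.

**Lemma 1 (Degrees of freedom and group delay).** *If $S$ is regular, then*
$$
\lim_{T\to\infty}\big\|D_T^S-T-2\tau_S\big\|_{L^\infty}=0 .
$$
*If $1/S$ is a polynomial that is positive on $\mathbb R$, then $\tau_S\ge0$, and $D_T^S=T+2\tau_S$ a.e. for every $T>0$.*

*Proof:* See Appendix B.

The exact identity is a form of the classical phase formula for reproducing kernels [16].

### B. The Limit of the Excess

**Theorem 2 (Long windows).** *Let $S_N$ be regular, with group delay $\tau_N$. For every admissible signal,*
$$
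\lim_{T\to\infty}\big(I(T)-TC_{\rm sh}\big)=\Delta(g):=\int g\,\tau_N+\frac12\int_0^\infty t\,\hat g(t)^2\,{\rm d}t, \tag{6}
$$
*where the value $+\infty$ is allowed. If $\tau_N\ge0$, each admissible signal has $C(T)>C_{\rm sh}$ for all sufficiently large $T$. If $\tau_N$ takes a negative value, some band-limited signal of finite power has $C(T)<C_{\rm sh}$ for all sufficiently large $T$.*

*Proof:* See Appendix C.

*Remark 1:* For white noise $\tau_N=0$, and (6) is the known formula of [5]–[7]. In general, (6) is what one would guess by subtracting the Kac–Akhiezer formulas for $S_Y$ and $S_N$. That subtraction is not a proof, since both formulas diverge when the noise has finite power.

*Remark 2:* The signal of [2] can itself fall below Shannon. Let $\alpha,\beta>0$ and
$$
S_X=\frac{2\alpha P}{\omega^2+\alpha^2},\qquad S_N=\frac{\omega^2+\beta^2}{\omega^2+\alpha^2},\qquad \gamma=\sqrt{\beta^2+2\alpha P}.
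$$
Then $\hat g(t)=(e^{-\beta|t|}-e^{-\gamma|t|})/|t|$ and $\hat\tau_N(t)=\frac12(e^{-\alpha|t|}-e^{-\beta|t|})$. Frullani's integral gives
$$
\Delta=\log\frac{\alpha+\gamma}{\alpha+\beta}-\frac12\log\frac\gamma\beta ,
$$
which is negative exactly when $\beta\gamma<\alpha^2$. The white case $\beta=\alpha$ gives the positive constant gap seen numerically in [2].

## IV. Existence and Failure of the Exceed-Shannon Phenomenon

We now apply the criterion to three classes of noise. We then let the transmitter choose its spectrum.

### A. Three Classes of Noise

**Theorem 3 (Existence and failure).** *Let $S_N>0$ a.e.*

*(a) Suppose that $1/S_N$ is a polynomial that is positive on $\mathbb R$. Then, for every $T>0$ and every admissible signal,*
$$
I(T)-TC_{\rm sh}>\int g\,\tau_N\ge0 .
$$

*(b) Suppose that $S_N=n_0/2+S_Z$, where $n_0>0$ and $S_Z$ is a spectrum with $0<\int S_Z<\infty$. Then $r(T)<1$ for every $T>0$.*

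*(c) Suppose that $|f|^{2\nu}S_N(f)$ has a finite positive limit as $|f|\to\infty$, where $\nu>0$ is not an integer. Then $\limsup_{T\to0}r(T)<1$. If the fractional part of $\nu$ is at least $1/2$, then $r(T)\to0$ as $T\to0$.*

*In particular, for $\alpha>0$ and $\nu\ge0$, the noise with spectrum $(\alpha^2+\omega^2)^{-\nu}$ has the Exceed-Shannon property at every $T$ if and only if $\nu$ is an integer.*

*Proof:* See Appendix D.

*Remark 3:* Part (a) contains the main theorem of [2], without the restrictions on the power and the signal autocorrelation. It also proves the numerical observation of [2], which concerns the noise $S_N=2/(1+\omega^2)$. Part (b) shows that the white-noise case is unstable: arbitrarily weak interference destroys the property at every window length.

### B. The Capacity with an Optimized Input

So far the signal spectrum has been fixed, as in [2]. A comparison with the Shannon–Hartley capacity should allow it to depend on the window.

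Let the noise be white with spectrum $n_0/2$. Let $I^*(T)$ be the supremum of $I(T)$ over zero-mean stationary Gaussian signals of power at most $P>0$ whose spectral measure is supported in $[-W,W]$. Spectral lines are now allowed, and $I(T)$ is given by the Mercer series. Write $I_{\rm flat}(T)$ for the value at the spectrum $\frac{P}{2W}\mathbb 1_{[-W,W]}$, and put $\rho=P/(n_0W)$.

**Theorem 4 (Largest excess over Shannon–Hartley).** *The supremum $I^*(T)$ is attained, and every maximizer consists of finitely many spectral lines. There is a finite constant $c(\rho)$ such that, for all $W,T>0$,*
$$
WT\log(1+\rho)<I_{\rm flat}(T)<I^*(T)\le I_{\rm flat}(T)+c(\rho). \tag{7}
$$
*For fixed $\rho$, as $WT\to\infty$,*
$$
I^*(T)=WT\log(1+\rho)+\frac{\log^2(1+\rho)}{4\pi^2}\log(WT)+O(1). \tag{8}
$$

*Proof:* See Appendix E.

*Remark 4:* The expansion of $I_{\rm flat}$ is due to Basor and Widom [8]. The new part of (8) is the converse, namely the last inequality in (7).

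### C. Further Discussions

As in [2], the quantities above are mutual informations. We do not claim a coding theorem for a single window. Theorem 4 is consistent with the Shannon–Hartley theorem, since the gain in rate is of order $(\log T)/T$.

The signals that violate the inequality in Theorem 3 may depend on $T$. For example, Matérn noise has $\tau_N=\nu\alpha/(\alpha^2+\omega^2)\ge0$. By Theorem 2, each fixed admissible signal in this noise exceeds Shannon in long windows, whether or not $\nu$ is an integer.

## V. Conclusions

For a positive noise density, every admissible signal exceeds its Shannon rate at $T$ exactly when $D_T^N\ge T$ a.e. This condition holds for all-pole noise and fails for two broad classes, so the general inequality sought in [2] is false. For regular noise, the long-window behavior is decided by the sign of the group delay. For stationary band-limited inputs in white noise at a fixed signal-to-noise ratio, the largest excess grows logarithmically, with the coefficient in (8). We have not determined whether the bounded term in (8) converges.

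## Appendix A: Proof of Theorem 1

Fix increasing finite-dimensional spaces $V_n\subset\mathcal P_T$ whose union is dense in the Schwartz topology. The ratio in (1) increases with $V$, and Gram matrices are continuous in this topology. Hence (1) is the limit along $V_n$.

Define $D_n^S$ by (2) with $V_n$ in place of $\mathcal P_T$. Then $D_n^S\uparrow D_T^S$, and $D_n^S=S\sum_k|F_k|^2$ for any $\|\cdot\|_S$-orthonormal basis of $V_n$.

For a closed subspace of $L^2(S\,{\rm d}f)$ with orthonormal basis $(F_k)$, call $S\sum_k|F_k|^2$ its *density*. Its integral over a set $E$ is the trace of the compression of $\mathbb 1_E$ to the subspace. So, up to null sets, the density is independent of the basis and increases with the subspace. The closure of $\mathcal P_T$ has density $D_T^S$.

*The two bounds.* Let $S_1,S_2$ be spectra that are positive a.e. Choose a basis $(F_k)$ of $V_n$ that is orthonormal for $S_1$ and orthogonal for $S_2$. Jensen's inequality for the probability densities $|F_k|^2S_1$ gives
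$$
\log\frac{\det\mathbf G_{S_2}(V_n)}{\det\mathbf G_{S_1}(V_n)}
=\sum_k\log\int\frac{S_2}{S_1}|F_k|^2S_1
\ge\int D_n^{S_1}\log\frac{S_2}{S_1}. \tag{9}
$$
Apply this to $(S_N,S_Y)$ and to $(S_Y,S_N)$. Monotone convergence gives (3).

*Strictness.* Suppose $I(T)<\infty$, and let $\mathcal H$ be the closure of $\mathcal P_T$ in $L^2(S_N{\rm d}f)$. Since $1+\operatorname{tr}A\le\det(\mathbf I+A)$ for $A\ge0$, every finite $S_N$-orthonormal family in $\mathcal P_T$ satisfies
$$
\sum_k\|F_k\|_{S_X}^2\le e^{2I(T)}-1 .
$$
Thus the form $\int|F|^2S_X$ is bounded on $\mathcal P_T$. It extends to $\mathcal H$, where it is given by the same integral and is represented by a positive trace-class operator. Take an orthonormal eigenbasis $(F_k)$ with eigenvalues $\lambda_k$. Then
$$
2I(T)=\sum_k\log(1+\lambda_k)=\sum_k\log\int e^g|F_k|^2S_N .
$$

Equality in the first bound of (3) would force equality in Jensen's inequality for every $k$. That is, $g=\log(1+\lambda_k)$ a.e. on $\{F_k\neq0\}$. Choose $\varepsilon>0$ such that $E=\{g>\varepsilon\}$ has positive measure. Since $\lambda_k\to0$, all but finitely many $F_k$ would vanish a.e. on $E$. The restrictions of $\mathcal H$ to $E$ would then form a finite-dimensional space. This is impossible, because restriction to $E$ is injective on the infinite-dimensional space $\mathcal P_T$ of entire functions.

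*Sharpness.* The first bound in (3) gives "$\ge$" in (4). Conversely, let $d>\operatorname{ess\,inf}D_T^N$. Since $D_T^N$ is even, there is a bounded symmetric set $E$ of positive measure on which $D_T^N\le d$. Take
$$
S_X=(e^\varepsilon-1)S_N\mathbb 1_E ,
$$
which is band-limited and has finite power. Then $g=\varepsilon\mathbb 1_E$, and (2) gives $D_T^Y\le e^\varepsilon D_T^N$. By (3), $I(T)\le e^\varepsilon d\,C_{\rm sh}$. This proves (4), and it supplies the violating signal when $r(T)<1$.

Finally, suppose $D_T^N\ge T$ a.e. Then $I(T)>TC_{\rm sh}$, by strictness if $I(T)$ is finite and trivially otherwise. ∎

## Appendix B: Proof of Lemma 1

We describe past and future through the phase function $h/\bar h$, following Levinson and McKean [17]. Put
$$
\theta=h/\bar h=e^{2{\rm i}\varphi},\qquad \Theta=e^{2\pi{\rm i}Tf}\theta .
$$
Let $\Pi_\pm$ be the orthogonal projections of $L^2(\mathbb R)$ onto $H_\pm=\mathcal FL^2(\mathbb R_\pm)$, and let $\Pi_\Theta=\Theta\Pi_+\bar\Theta$. Define
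$$
\mathcal K(t_0,t_1)=e^{2\pi{\rm i}t_0f}H_+\cap e^{2\pi{\rm i}t_1f}\theta H_- .
$$

*Step 1: Identifying the window.* We claim that, for every $\varepsilon>0$,
$$
h\mathcal P(t_0,t_1)\subset\mathcal K(t_0,t_1)\subset\overline{h\mathcal P(t_0,t_1+\varepsilon)} , \tag{10}
$$
where the bar denotes closure in $L^2$. For a large integer $M$, both functions $h^{\pm1}/(f+{\rm i})^M$ are bounded and analytic in the upper half-plane. Also, $\mathcal P(t_0,t_1)$ is invariant under multiplication by polynomials. So each of its elements $F$ satisfies $hF\in e^{2\pi{\rm i}t_0f}H_+$ and $\bar hF\in e^{2\pi{\rm i}t_1f}H_-$. This is the first inclusion.

For the second, let $G=e^{2\pi{\rm i}t_0f}G_+=e^{2\pi{\rm i}t_1f}\theta G_-$ with $G_\pm\in H_\pm$, and let $\psi\in\mathcal P(0,\varepsilon)$. Then
$$
\frac{\psi G}h=(f+{\rm i})^M\psi\cdot\frac{e^{2\pi{\rm i}t_0f}G_+}{(f+{\rm i})^Mh}
=(f-{\rm i})^M\psi\cdot\frac{e^{2\pi{\rm i}t_1f}G_-}{(f-{\rm i})^M\bar h}.
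$$
In the time domain, each product is the convolution of a function in $C_c^\infty(0,\varepsilon)$ with an $L^2$ function. The latter is supported in $[t_0,\infty)$ for the first product and in $(-\infty,t_1]$ for the second. Hence $\psi G/h\in\mathcal P(t_0,t_1+\varepsilon)$. Letting $\psi\to1$ boundedly and pointwise proves (10).

*Step 2: The projection onto $\mathcal K(0,T)$.* Since $\varphi'\in L^2\cap L^\infty$ and $\varphi''\in L^2$, we have $\theta''\in L^2$. Away from the origin, $\hat\theta$ is therefore a function with $t^2\hat\theta\in L^2$. Let $\delta_T$ be the largest of
$$
\int_T^\infty|\hat\theta(-t)|{\rm d}t,\qquad 2\int_T^\infty t|\hat\theta(-t)|{\rm d}t,\qquad \Big(2\int_T^\infty t|\hat\theta(-t)|^2{\rm d}t\Big)^{1/2}.
$$
By the Cauchy–Schwarz inequality, $\delta_T$ is finite, continuous in $T$, and tends to $0$ as $T\to\infty$.

Define $Uu=\mathcal F(u\mathbb 1_{t<0})+\Theta\,\mathcal F(u\mathbb 1_{t>0})$ on $L^2(\mathbb R)$. Then
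$$
\ker U^*=\mathcal K(0,T),\qquad UU^*=\Pi_-+\Pi_\Theta,\qquad U^*U=\mathbf I+\Gamma .
$$
The operator $\Gamma$ has a Hermitian kernel, equal to $\hat\theta(s-t-T)$ for $s<0<t$ and to $0$ for $st>0$. The number $\delta_T$ bounds $\sup_s\int|\Gamma(s,t)|{\rm d}t$, the $L^1(\mathbb R^2)$ norm of the kernel, and $\|\Gamma\|_{\rm HS}$.

Suppose $\delta_T<1/2$. Then $R=\Gamma-\Gamma^2+\Gamma^3-\cdots$ has a kernel of $L^1$ norm at most $2\delta_T$, and $\|R\|_{\rm HS}\le2\delta_T$. The orthogonal projection onto $\mathcal K(0,T)$ is
$$
\Pi=\mathbf I-U(\mathbf I+\Gamma)^{-1}U^*=\Pi_+-\Pi_\Theta+URU^* . \tag{11}
$$

*Step 3: The diagonal.* The operator $\Pi_+-\Pi_\Theta$ has the continuous kernel
$$
\frac{{\rm i}\,\big(1-\Theta(f)\overline{\Theta(s)}\big)}{2\pi(f-s)},
$$
whose diagonal is $T+2\tau_S(f)$. The kernel of $URU^*$ is continuous and bounded by $2\delta_T$. By Mercer's theorem on compact intervals, the density of $\mathcal K(0,T)$ is the diagonal of the kernel of $\Pi$. It therefore lies within $2\delta_T$ of $T+2\tau_S$.

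By (10), $D_T^S$ lies a.e. between the densities of $\mathcal K(0,T-\varepsilon)$ and $\mathcal K(0,T)$. Letting $\varepsilon\to0$ gives
$$
|D_T^S-T-2\tau_S|\le2\delta_T\quad\text{a.e.}
$$

If $1/S$ is a positive polynomial, then $h=c\prod_j(\alpha_j-{\rm i}\omega)^{-1}$ with $\operatorname{Re}\alpha_j>0$. In this case $\theta$ is bounded and analytic in the upper half-plane, so $\delta_T=0$ for all $T>0$. Moreover, $\tau_S=\sum_j\operatorname{Re}(\alpha_j-{\rm i}\omega)^{-1}\ge0$. ∎

## Appendix C: Proof of Theorem 2

Write $I(T;g)$ for the information when $S_Y=S_Ne^g$. Put $\mathcal E(g)=\frac14\int|t|\hat g(t)^2{\rm d}t$, so that $\Delta(g)=\int g\tau_N+\mathcal E(g)$. Call $g$ *smooth* if it and all its derivatives are bounded and integrable.

*Step 1: Smooth $g$.* For $0\le s\le1$, the spectrum $S_s=S_Ne^{sg}$ is regular. By (5), its group delay is $\tau_N+s\xi_g$, where
$$
\xi_g=\tfrac12\mathcal F(|t|\hat g),\qquad \int g\,\xi_g=2\mathcal E(g).
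$$
The determinant ratios along $V_n$ telescope through $S_0,S_{1/m},\dots,S_1$. Applying (3) to each consecutive pair gives
$$
\frac1{2m}\sum_{j=0}^{m-1}\int D_T^{S_{j/m}}g\;\le\; I(T;g)\;\le\;\frac1{2m}\sum_{j=1}^{m}\int D_T^{S_{j/m}}g .
$$
By Lemma 1, all limit points of $I(T;g)-TC_{\rm sh}$ lie within $\mathcal E(g)/m$ of $\Delta(g)$. Letting $m\to\infty$ proves (6) for smooth $g$.

*Step 2: The lower bound for general $g$.* Define $g_m$ by $\hat g_m=\eta_m\hat g$, where $\eta_m(t)=e^{-t^2/m}$. Then $g_m$ is smooth, even and positive, and $\int g_m=\int g$. Also $g_m\to g$ in $L^1$ and a.e.

Use (9) with $S_1=S_Ne^{g_m}$ and $S_2=S_Y$. For large $T$, Lemma 1 shows that $D_T^{S_1}$ is bounded. Dominated convergence then gives
$$
I(T;g)\ge I(T;g_m)+\frac12\int D_T^{S_1}(g-g_m).
$$
By Step 1 and Lemma 1,
$$
\begin{aligned}
\liminf_{T\to\infty}\big(I(T;g)-TC_{\rm sh}\big)&\ge\Delta(g_m)+\int(\tau_N+\xi_{g_m})(g-g_m)\\
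&=\int g\tau_N+\frac14\int|t|\,\hat g^2\,(2\eta_m-\eta_m^2)\,{\rm d}t .
\end{aligned}
$$
The right side increases to $\Delta(g)$.

*Step 3: An upper bound uniform in the signal.* The proof of the sharp Szegő theorem passes to rough symbols by monotonicity in the matrix size [18]. We need a substitute for that monotonicity. Use the notation of Appendix B for $S=S_N$, and suppose $\delta_T\le1/10$. We claim that
$$
I(T;g)-TC_{\rm sh}\le\Delta(g)+\kappa_T,\qquad \kappa_T=-\tfrac12\log(1-25\delta_T^2). \tag{12}
$$

First let $g$ be smooth. For a subspace $\mathcal K\subset L^2(\mathbb R)$, let $\mathcal I(\mathcal K)$ be the supremum of $\frac12\log\det\big(\int e^gG_j\bar G_k\big)$ over finite orthonormal families in $\mathcal K$. This functional is monotone. It is unchanged by closure, because $g$ is bounded. Also $\mathcal I(h\mathcal P(t_0,t_1))=I(t_1-t_0;g)$.

For $L>0$, put
$$
\mathcal K_0=\mathcal K(0,T),\qquad \mathcal K_1=\mathcal K(-L,T),\qquad \mathcal K_2=\mathcal K(0,T+L).
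$$
The spaces $\mathcal K_2\ominus\mathcal K_0$ and $\mathcal K_1\ominus\mathcal K_0$ lie in the ranges of the projections $\Pi_+-\Pi$ and $\mathbf I-\Pi_\Theta-\Pi$, respectively. By (11),
$$
(\Pi_+-\Pi)(\mathbf I-\Pi_\Theta-\Pi)=\Pi_-\Pi_\Theta-URU^* .
$$
Since $\|\Pi_-\Pi_\Theta\|_{\rm HS}\le\|\Gamma\|_{\rm HS}$ and $\|U\|^2\le2$, this product has Hilbert–Schmidt norm at most $5\delta_T$.

Take finite orthonormal families $E_0\subset\mathcal K_0$ and $E_i\subset\mathcal K_i\ominus\mathcal K_0$ for $i=1,2$. Let $\mathbf Z$ be the matrix of inner products between $E_1$ and $E_2$. The unweighted Gram determinant of $E_0\cup E_1\cup E_2$ is
$$
\det(\mathbf I-\mathbf Z^*\mathbf Z)\ge1-\|\mathbf Z\|_{\rm HS}^2\ge1-25\delta_T^2 .
$$
The Gram determinants with weight $e^g$ satisfy the Hadamard–Fischer inequality $\det_{012}\det_0\le\det_{01}\det_{02}$, where the subscripts list the families used. Letting the families increase to bases, we obtain
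$$
\mathcal I(\mathcal K_1+\mathcal K_2)+\mathcal I(\mathcal K_0)\le\mathcal I(\mathcal K_1)+\mathcal I(\mathcal K_2)+\kappa_T .
$$

A partition of unity and (10) show that $\mathcal K_1+\mathcal K_2$ contains $h\mathcal P(-L,T+L)$. Using (10) again, with $\varepsilon=1/L$, gives
$$
I(T+2L;g)+I(T;g)\le2I(T+L+1/L;g)+\kappa_T .
$$
Let $L\to\infty$ and apply Step 1. This proves (12) for smooth $g$.

For general $g$, Andréief's identity states that, for a basis $F_1,\dots,F_k$ of $V$,
$$
\det\mathbf G_S(V)=\frac1{k!}\int_{\mathbb R^k}\big|\det\big(F_i(f_j)\big)\big|^2\prod_{j=1}^kS(f_j)\,{\rm d}f_j .
$$
Fatou's lemma therefore gives $I(T;g)\le\liminf_mI(T;g_m)$. Since $\mathcal E(g_m)\le\mathcal E(g)$ and $\int g_m\tau_N\to\int g\tau_N$, inequality (12) follows. As $\kappa_T\to0$, Steps 2 and 3 prove (6).

*Step 4: The sign.* An admissible signal has $\mathcal E(g)>0$, so $\tau_N\ge0$ implies $\Delta(g)>0$. Otherwise, choose a nonzero even $g_0\ge0$ in $C_c^\infty$, supported where $\tau_N<0$. Then
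$$
\Delta(\varepsilon g_0)=\varepsilon\int g_0\tau_N+\varepsilon^2\mathcal E(g_0)<0
$$
for small $\varepsilon>0$. The signal $S_X=S_N(e^{\varepsilon g_0}-1)$ has the required properties. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* Insert the identity of Lemma 1 into the strict lower bound of Theorem 1. If $I(T)=\infty$ there is nothing to prove, since $\int g\tau_N$ is finite.

*Part (b).* Normalize $n_0/2=1$. The form $\int|\mathcal Fu|^2S_Z$ defines a positive operator on $L^2(0,T)$ with trace $T\int S_Z$. Let $(\phi_k)$ be a complete orthonormal eigenbasis with eigenvalues $\lambda_k$, and put $\Phi_k=\mathcal F\phi_k$. Then
$$
\sum_k|\Phi_k|^2=T,\qquad \|\Phi_k\|^2_{S_N}=1+\lambda_k,\qquad D_T^N=S_N\sum_k\frac{|\Phi_k|^2}{1+\lambda_k}.
$$
Consequently,
$$
D_T^N-T=TS_Z-S_N\sum_k\frac{\lambda_k}{1+\lambda_k}|\Phi_k|^2 .
$$
The right side is the difference of two nonnegative functions, each with integral $\sum_k\lambda_k$. Hence $\int(D_T^N-T)=0$.

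If $r(T)\ge1$, it follows from (4) that $D_T^N=T$ a.e. Now regard $Z$ as a signal in white noise, so that the output spectrum is $S_N$. This signal is admissible, and its information $I_Z=\frac12\sum_k\log(1+\lambda_k)$ is finite. Theorem 1 gives the contradiction
$$
\frac T2\int\log S_N<I_Z\le\frac12\int D_T^N\log S_N=\frac T2\int\log S_N .
$$

*Part (c).* Write $\nu=m-a$, where $m\ge0$ is an integer and $a\in(-\frac12,\frac12]\setminus\{0\}$. For $x>0$, define in terms of Bessel functions
$$
p=\sqrt{\frac{\pi x}2}\,J_{a-1/2}(x),\qquad q=\sqrt{\frac{\pi x}2}\,J_{a+1/2}(x),\qquad d_a=p^2+q^2-\frac{2a}xpq .
$$
We use the reproducing kernel of de Branges' homogeneous spaces; see [16, Sec. 50] and [19, Eq. (1.16) and Sec. 4]. It gives the following bound. If $a>-1/2$ and $G$ is entire of exponential type at most $1$, then
$$
\pi x^{2a}|G(x)|^2\le d_a(x)\int|G(y)|^2|y|^{2a}\,{\rm d}y\qquad(x>0). \tag{13}
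$$

*Step 1: The infimum of $d_a$.* The Bessel recurrences read $p'=ap/x-q$ and $q'=p-aq/x$. They give $d_a'=2apq/x^2$. The Bessel asymptotics give $d_a(x)\to1$ as $x\to\infty$. Therefore
$$
1-d_a(x)=a\int_x^\infty\frac{2pq}{y^2}{\rm d}y,\qquad 2pq=(q^2)'+\frac{2a}yq^2=\frac{2a}yp^2-(p^2)' .
$$
Integration by parts yields
$$
1-d_a(x)=\begin{cases}2a(a+1)\displaystyle\int_x^\infty q^2y^{-3}{\rm d}y&\text{if }q(x)=0,\\[2mm]
2a(a-1)\displaystyle\int_x^\infty p^2y^{-3}{\rm d}y&\text{if }p(x)=0.\end{cases}
$$
Both $p$ and $q$ have positive zeros. The first expression is positive for $a>0$ and the second for $a<0$. Thus $\inf d_a<1$.

If the fractional part of $\nu$ is at least $1/2$, then $a>0$. In that case $d_a(x)=O(x^{2a})$ as $x\to0$, so $\inf d_a=0$. It remains to prove
$$
\limsup_{T\to0}r(T)\le\inf d_a . \tag{14}
$$

*Step 2: Rescaling.* Let $c_0=\lim|f|^{2\nu}S_N(f)$ and
$$
w_T(x)=\frac{S_N(x/(\pi T))}{c_0(\pi T)^{2\nu}} .
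$$
As $T\to0$, we have $|x|^{2\nu}w_T(x)\to1$ uniformly outside each neighborhood of $0$. For $F\in\mathcal P_T$, the function $G(x)=e^{-{\rm i}x}F(x/(\pi T))$ is square integrable and entire of type at most $1$. Taking the supremum over these $G$,
$$
\frac1TD_T^N\Big(\frac x{\pi T}\Big)=\pi w_T(x)\sup_G\frac{|G(x)|^2}{\int|G|^2w_T}.
$$

Suppose that (14) fails. Then there are $T_j\to0$ and a finite $r_0>\inf d_a$ such that $D_{T_j}^N\ge r_0T_j$ a.e. In the open set $\{d_a<r_0\}$, choose $x_0$ outside the countably many rescaled exceptional null sets. We obtain functions $G_j$ with
$$
\int|G_j|^2w_{T_j}=1,\qquad \liminf_j\,\pi x_0^{-2\nu}|G_j(x_0)|^2\ge r_0 . \tag{15}
$$

*Step 3: Compactness.* Fix an integer $M\ge\nu$ and $\varepsilon>0$, and put $\psi(z)=(\sin(\varepsilon z)/(\varepsilon z))^M$. By (15), the integrals $\int_{|x|\ge1}|\psi G_j|^2$ are bounded. A square-integrable entire function of a given type has at most a fixed fraction, less than one, of its energy in $[-1,1]$ [20]. So the norms $\|\psi G_j\|_2$ are bounded, and the Paley–Wiener theorem gives
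$$
|\psi(z)G_j(z)|\le c_\varepsilon e^{(1+M\varepsilon)|z|}.
$$
On the circles $|z|=(k+\frac12)\pi/\varepsilon$, the function $|\sin\varepsilon z|$ is bounded below by a positive constant. The maximum principle then gives
$$
|G_j(z)|\le c_\varepsilon'(1+|z|)^Me^{(1+M\varepsilon)|z|}.
$$
Hence a subsequence converges locally uniformly to an entire function $G$. Since $\varepsilon$ is arbitrary, $G$ has type at most $1$.

By Fatou's lemma, $\int|G|^2|x|^{-2\nu}\le1$. The order of vanishing of $G$ at $0$ must therefore exceed $\nu-\frac12\ge m-1$. So $G/z^m$ is entire, and (13) applied to it gives
$$
\pi x_0^{-2\nu}|G(x_0)|^2\le d_a(x_0)<r_0 .
$$
This contradicts (15) and proves (14).

The last assertion of the theorem follows from (a) for integer $\nu$ and from (c) otherwise. ∎

## Appendix E: Proof of Theorem 4

Rescale the window to $[-\frac12,\frac12]$, and put
$$
b=WT,\qquad B=[-b,b],\qquad \lambda=\frac1{1+\rho}.
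$$
The unit vectors $e_x(t)=e^{2\pi{\rm i}xt}$ of $L^2(-\frac12,\frac12)$ satisfy $\langle e_x,e_y\rangle=\operatorname{sinc}(x-y)$ and, weakly, $\int e_xe_x^*\,{\rm d}x=\mathbf I$. The Mercer series becomes
$$
2I(T)=\Lambda(\mu):=\log\det(\mathbf I+K_\mu),\qquad K_\mu=\int e_xe_x^*\,{\rm d}\mu(x),
$$
where $\mu$ is an even positive measure on $B$ of mass at most $2b\rho$. The flat spectrum corresponds to ${\rm d}\mu_0=\rho\mathbb 1_B\,{\rm d}x$. Below, $c_1,c_2,\dots$ are positive constants that depend only on $\rho$.

The map $x\mapsto e_xe_x^*$ is continuous in trace norm. So $\Lambda$ is weak-* continuous on positive measures of mass at most $2b\rho$, and it attains its maximum. It is also concave and invariant under reflection, so dropping evenness does not change the maximum. Let $\mu$ be any maximizer. Its mass is exactly $2b\rho$.

*Step 1: The maximizer is discrete and has bounded local mass.* We use the optimality condition of Kiefer and Wolfowitz [21], followed by an analyticity argument of the kind used by Smith [22]. Put $k(x)=\langle e_x,(\mathbf I+K_\mu)^{-1}e_x\rangle$. Differentiating $\Lambda$ toward a point mass of size $2b\rho$ at $x\in B$ gives $2b\rho\,k(x)\le\int k\,{\rm d}\mu$. Hence $k=\max_Bk$ on the support of $\mu$.

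The function $k$ is real analytic. It is less than $1$ somewhere, and it tends to $1$ at infinity because $K_\mu$ is compact. It is therefore not constant, and the support of $\mu$ is finite. In particular, $\mu_0$ is not a maximizer. Together with Theorem 3(a), this proves the two strict inequalities in (7).

Since $\int\langle e_x,K_\mu e_x\rangle{\rm d}x=2b\rho$, some $x\in B$ has $\langle e_x,K_\mu e_x\rangle\le\rho$. Jensen's inequality gives $k(x)\ge\lambda$ at that point. So $k\ge\lambda$ on the support of $\mu$.

Let $E$ be an interval with center $x_0$ and half-length $\sqrt{3\lambda/2}/\pi$. Put $m=\mu(E)$ and $K_E=K_{\mu|_E}$. From $\operatorname{sinc}^2y\ge1-\pi^2y^2/3$ we get
$$
\|K_E\|\ge\langle e_{x_0},K_Ee_{x_0}\rangle\ge m(1-\lambda/2).
$$
Since $K_E\le K_\mu$ and $\operatorname{tr}K_E=m$,
$$
\lambda m\le\int_Ek\,{\rm d}\mu\le\operatorname{tr}\big(K_E(\mathbf I+K_E)^{-1}\big)\le1+m-\|K_E\|\le1+\frac{\lambda m}2 .
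$$
The third inequality bounds $s/(1+s)$ by $1$ for the largest eigenvalue and by $s$ for the others. Thus $m\le2/\lambda$, and every unit interval has $\mu$-mass at most $c_1$.

For $F(x)=\langle e_x,u\rangle$ we have $\|F\|_2=\|u\|$ and $\|F'\|_2\le\pi\|u\|$. Summing over unit intervals,
$$
\int|F|^2{\rm d}\mu\le c_1\int\big(|F|^2+2|FF'|\big){\rm d}x\le c_1(1+2\pi)\|u\|^2 .
$$
Hence $\|K_\mu\|\le c_2$.

*Step 2: Strong concavity.* Put $\sigma=\mu-\mu_0$, which has total mass zero, and let
$$
Q=(\mathbf I+K_{\mu_0})^{-1},\qquad v(x)=\langle e_x,Qe_x\rangle-\lambda,\qquad w=v\mathbb 1_B .
$$
Along the segment from $\mu_0$ to $\mu$, the operator $K$ has norm at most $\max(\rho,c_2)$. The second derivative of $\Lambda$ along this segment is
$$
-\big\|(\mathbf I+K)^{-1/2}K_\sigma(\mathbf I+K)^{-1/2}\big\|_{\rm HS}^2\le-2c_3\|K_\sigma\|_{\rm HS}^2 .
$$
Taylor's formula gives
$$
\Lambda(\mu)-\Lambda(\mu_0)\le\int w\,{\rm d}\sigma-c_3\|K_\sigma\|_{\rm HS}^2 . \tag{16}
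$$
Since $K_\sigma$ has a convolution kernel, we also have
$$
\|K_\sigma\|_{\rm HS}^2=\int_{-1}^1(1-|t|)|\hat\sigma(t)|^2{\rm d}t\ge\frac12\int_{-1/2}^{1/2}|\hat\sigma(t)|^2{\rm d}t . \tag{17}
$$

*Step 3: Two bounds on $w$ that do not depend on $b$.* Write $K_{\mu_0}=\rho A$, where $0\le A\le\mathbf I$. Functional calculus gives $0\le Q-\lambda\mathbf I\le\mathbf I-A$. For $x\in B$ it follows that
$$
0\le v(x)\le\int_{|y|>b}\operatorname{sinc}^2(x-y)\,{\rm d}y\le\min\Big(1,\frac1{b-|x|}\Big).
$$
Hence $\|w\|_2\le2$.

Next, shifting $x$ has the same effect as shifting the band in the opposite direction:
$$
v(x+s)+\lambda=\Big\langle e_x,\Big(\mathbf I+\rho\int_{-b-s}^{b-s}e_ye_y^*\,{\rm d}y\Big)^{-1}e_x\Big\rangle .
$$
Differentiating at $s=0$ gives
$$
v'(x)=\rho\big(|\langle Qe_b,e_x\rangle|^2-|\langle Qe_{-b},e_x\rangle|^2\big).
$$
By Plancherel's theorem and $\|Q\|\le1$, we get $\int|v'|\le2\rho$. Including the two jumps at $\pm b$, the total variation of $w$ is at most $2\rho+2$.

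*Step 4: The linear term in (16).* Fix a real Schwartz function $\phi$ with $\int\phi=1$ and $|\hat\phi|\le\mathbb 1_{[-1/2,1/2]}$. The difference $|w(x)-w(x-y)|$ is at most the mass of $|{\rm d}w|$ on $[x-|y|,x+|y|]$. Every unit interval has $|\sigma|$-mass at most $c_1+\rho$. Fubini's theorem therefore gives
$$
\int|w(x)-w(x-y)|\,{\rm d}|\sigma|(x)\le c_4(1+|y|).
$$
Integrating against $|\phi(y)|$ shows that $\big|\int(w-w*\phi)\,{\rm d}\sigma\big|\le c_5$.

By the Cauchy–Schwarz inequality and (17),
$$
\Big|\int w*\phi\,{\rm d}\sigma\Big|\le\|w\|_2\Big(\int_{-1/2}^{1/2}|\hat\sigma|^2{\rm d}t\Big)^{1/2}\le2\sqrt2\,\|K_\sigma\|_{\rm HS}.
$$
Substituting both bounds into (16) yields
$$
\Lambda(\mu)-\Lambda(\mu_0)\le c_5+2\sqrt2\,\|K_\sigma\|_{\rm HS}-c_3\|K_\sigma\|_{\rm HS}^2\le c_5+\frac2{c_3}.
$$
This completes the proof of (7).

*Step 5: The flat spectrum.* Let $\mathcal S_L$ be the operator with kernel $\sin(x-y)/(\pi(x-y))$ on an interval of length $L$. The theorem of Basor and Widom ([8]; see [9, Eq. (1.4)]) states that, for fixed real $u$ and $L\to\infty$,
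$$
\log\det\big(\mathbf I+(e^u-1)\mathcal S_L\big)=\frac{uL}\pi+\frac{u^2}{2\pi^2}\log(2L)+O(1).
$$
The operator $A$ is unitarily equivalent to $\mathcal S_{2\pi b}$. Taking $u=\log(1+\rho)$, dividing by two and using (7) gives (8). ∎
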